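\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Unanimous Learning with Adversarial Agents:\\ An Exact Condition for Synchronous Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents can learn an unknown state despite Byzantine faults even on networks where consensus is impossible. This work determines when they can also learn it \emph{unanimously}, that is, output one and the same accurate estimate. The network is directed, synchronous and known, and the adversary sees all messages. The state space is compact and connected, and signals are finite with continuous likelihoods.

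We associate a finite \emph{confusion graph} with the network. The known condition for consensus says that this graph has no arc. We prove that, under a necessary identifiability assumption, unanimous learning is possible if and only if it has no cycle. If there is no cycle, a deterministic (but inefficient) algorithm fails with probability exponentially small in the number of signals. If there is a cycle, every test between two states with worst-case error below $1/2$ has worst-case disagreement probability at least $1/4$, however many signals it uses. The same condition characterizes the directed networks on which deterministic algorithms can solve Lamport's weak Byzantine agreement, or turn approximate agreement into exact agreement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Distributed learning and distributed consensus have long been studied together. In the non-Bayesian model of Jadbabaie et al.~\cite{JMST}, agents observe private signals about the state of the world and pool their beliefs through a consensus iteration. Su and Vaidya~\cite{SV} extended this approach to networks with Byzantine agents. Vyavahare, Su and Vaidya~\cite{VSV} then showed that the network need not support consensus: it is enough that every source component of every reduced graph can identify the state. Mitra et al.~\cite{MRS} gave a different resilient rule that does not use consensus. Recently, Mallick and Chebolu~\cite{MC} found the optimal error exponent of a single agent in undirected networks with signatures, with no requirement of agreement.

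In these works the true state is one of finitely many known hypotheses, so agents that learn it automatically agree. Suppose instead that the agents must choose between two actions, and that the signals may follow any mixture of two nominal hypotheses. At an intermediate mixture either action is acceptable, but all agents should take the same one. Accurate estimates no longer suffice, since two of them may lie on opposite sides of a threshold. Running Byzantine consensus would solve the problem, but it needs the network condition of Tseng and Vaidya~\cite{TV,STV}, which brings back the kind of requirement that \cite{VSV} removed. How much of that requirement can be replaced by observations of a common world?

We answer this question for every known synchronous directed network, against an adversary that sees all messages. The answer is stated through a finite directed graph $\calC$ that depends only on the network and the fault bound. Consensus is possible exactly when $\calC$ has no arc. We prove that each of the following is possible exactly when $\calC$ has no \emph{cycle}:
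\begin{enumerate}
\item unanimous learning of an identifiable state in a compact connected state space, with or without private coins;
\item deterministic exact agreement on a value near the inputs, when the inputs are promised to be close;
\item deterministic weak Byzantine agreement.
\end{enumerate}
On undirected networks with at least three agents the two conditions coincide. There, no amount of data relaxes the classical requirements of $3f+1$ agents and connectivity $2f+1$ for $f$ faults. On directed networks the new condition is strictly weaker, and it can depend on arbitrarily long cycles.

Weak agreement was introduced by Lamport~\cite{Lam}, and was characterized for undirected networks in \cite{Lam,FLM}. We know of no earlier characterization for directed networks. Restricting the inputs to make agreement easier is the condition-based approach of \cite{MRR}. Obtaining identical outputs from independent samples is the goal of replicable learning~\cite{ILPS}, which relies on shared randomness.

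The proofs borrow several ideas. Our algorithm decides on a connected component of a graph of indistinguishable executions, as in knowledge-based protocols~\cite{DM}. The main step is to show that such a component, however large, has bounded diameter when viewed a bounded number of rounds earlier. For this we use foldings in the style of Stallings~\cite{Sta}, and an induction suggested by Simon's factorization theorem~\cite{Sim}. Our impossibility proofs start from the covering argument of Fischer, Lynch and Merritt~\cite{FLM}. For randomized algorithms, a union bound along a cover loses a factor equal to its length, as in \cite{CHOR}, and here the length grows with the number of signals. We avoid this loss by a backward induction of the kind used in collective coin flipping~\cite{Saks}. The closest earlier bound is that of Graham and Yao~\cite{GY}, who found the optimal success probability of Byzantine agreement among three agents.

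\subsection{Preview}
Section~\ref{sec:formulation} gives the model and the three problems. Section~\ref{sec:alg} states the network condition and the algorithm. The key step is Lemma~\ref{lm:main} in Section~\ref{sec:X}, which we use to analyze the algorithm in Section~\ref{sec:analysis}. Section~\ref{sec:nec} proves necessity and ends with the main result (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:formulation}

There are $n$ agents in a directed network $G=(\calV,\calE)$. Fix $f<n$, and let $\FF$ be the family of subsets of $\calV$ of size at most $f$. In each execution a set $F\in\FF$, fixed beforehand, is faulty. The agents know $G$, $f$ and the sender on each incoming link, but not $F$. An algorithm runs for a fixed finite number of synchronous rounds and uses messages from a countable set. Agents may toss private coins. There are no shared coins and no signatures.

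An adversary controls the faulty agents and may send different messages on different links. It knows the state of the world. It sees all messages, including those of the current round, before choosing its own. Our positive results hold even if it also sees all signals.

The true state $\theta^*$ lies in a compact connected metric space $(\Theta,d)$ with at least two points. In each round, agent $j$ observes a signal from a finite set $\calS_j$ with distribution $\ell_j(\cdot|\theta^*)$. Signals are independent across agents and rounds. The likelihoods $\ell_j(\cdot|\theta)$ are known to all agents and are continuous in $\theta$.

We write $G-A$ for the network with the agents of $A$ deleted. A \emph{source component} is a strongly connected component that no link enters.

\begin{assumption}
\label{as:id}
For all $F,F'\in\FF$, every source component $M$ of $G-(F\cup F')$, and all $\theta\ne\theta'$, some $j\in M$ has $\ell_j(\cdot|\theta)\neq\ell_j(\cdot|\theta')$.
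\end{assumption}

For the mixtures of two nominal hypotheses, with $\Theta=[0,1]$, this follows from Assumption~2 of \cite{VSV}. Indeed, $M$ is a source component of the reduced graph obtained by deleting $F$ and the links from $F'$ to $M$. Assumption~\ref{as:id} holds on every network if each agent can identify the state alone.

\begin{definition}
\label{def:problems}
\emph{Unanimous learning} is possible if for every $\epsilon>0$ some algorithm has the following property. For every state, fault set and adversary, with probability at least $1-\epsilon$, all non-faulty agents output the same $\hat\theta$, and $d(\hat\theta,\theta^*)\le\epsilon$.

\emph{Rounding} is possible if there is a constant $\kappa$ such that, for every finite metric space $Y$ and every $\epsilon>0$, some deterministic algorithm with inputs in $Y$ has the following property. Whenever the non-faulty inputs are pairwise within $\epsilon$, all non-faulty agents output the same point of $Y$, and it is within $\kappa\epsilon$ of each non-faulty input.

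\emph{Weak agreement} is possible if some deterministic algorithm with binary inputs has the following property. All non-faulty agents always output the same bit, and if no agent is faulty and all inputs equal $b$, that bit is $b$.
\end{definition}

The last two problems do not involve signals.

\section{Unanimous learning with faulty agents}
\label{sec:alg}

A source component $M$ of $G-(F\cup F')$ hears from the outside only through $F\cup F'$. It may therefore be unable to tell which of $F$ and $F'$ is faulty. The following graph records how such confusions can be chained.

\begin{definition}
\label{def:conf}
The nodes of the \emph{confusion graph} $\calC$ are the triples $(F,M,F')$, where $F,F'\in\FF$ (possibly equal) and $M$ is a source component of $G-(F\cup F')$. Its arcs are
\[
(F,M,F')\to(F',M',F'')\quad\text{whenever } M\cap M'=\emptyset .
\]
\end{definition}

\begin{assumption}
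\label{as:net}
$\calC$ has no directed cycle.
\end{assumption}

\textbf{Remark (consensus):} Byzantine consensus is possible exactly under the following condition (\cite{TV}; see \cite[Theorem~3]{STV}). For all $F,F_u,F_v\in\FF$, $u\notin F\cup F_u$ and $v\notin F\cup F_v$, some agent reaches $u$ in $G-(F\cup F_u)$ and reaches $v$ in $G-(F\cup F_v)$. The set of agents that reach a given agent contains a source component, and equals it if the agent belongs to it. So this condition says that $\calC$ has no arc.

\textbf{Remark (undirected networks):} If $3\le n\le 3f$, partition $\calV$ into three nonempty members of $\FF$. Deleting two parts leaves a source component inside the third, so $\calC$ has a cycle of length three. If $G-(F\cup F')$ has two source components $M,M'$, then
\begin{equation}
\label{eq:twocycle}
(F,M,F')\to(F',M',F)\to(F,M,F')
\end{equation}
is a cycle. If $G$ is undirected, $n>3f$, and no set of at most $2f$ agents disconnects $G$, then every node has $M=\calV\setminus(F\cup F')$ and there is no arc. Thus, for undirected networks with $n\ge3$, Assumption~\ref{as:net} is equivalent to the consensus condition.

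\textbf{Example:} Let $f=1$. Take a bidirectional clique of at least four agents and any simple undirected graph $\Gamma$ on these agents. For each edge $ab$ of $\Gamma$, add an agent $s_{ab}$ with incoming links from $a$ and $b$ only, and outgoing links to the whole clique. Then \emph{consensus is possible exactly when $\Gamma$ has no edge, while Assumption~\ref{as:net} holds exactly when $\Gamma$ is a forest.}

To check this, note that $\calC$ has ``small'' nodes $(\{a\},\{s_{ab}\},\{b\})$, and that every other node is ``large'', with $M=\calV\setminus(F\cup F')$. No arc joins two large nodes. Each small node has an arc to exactly one large node, the one whose last entry is $\{s_{ab}\}$, and that node has no outgoing arc. Arcs between small nodes correspond to the non-backtracking steps $a,b,c$ in $\Gamma$. Both claims follow.

We now describe the algorithm. Under Assumption~\ref{as:net}, by \eqref{eq:twocycle}, each nonempty graph $G-(F\cup F')$ has a unique source component $M(F,F')$. Put $S(F)=M(F,F)$. Two facts are used repeatedly.
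\begin{itemize}
\item[(F1)] Each agent of $M(F,F')$ reaches every agent of $G-(F\cup F')$ within that graph.
\item[(F2)] $M(F,F')$ is strongly connected in $G-F$, so it is either contained in $S(F)$ or disjoint from it.
\end{itemize}

Let the inputs come from a finite set. The \emph{view} of an agent at time $0$ is its input. In round $t$ it sends its view on all outgoing links. Its view at time $t$ consists of its previous view and the messages received. A missing or malformed message is replaced by a fixed well-formed view. An \emph{execution} $E$ consists of a fault set $F(E)$ and the views of the non-faulty agents. There are finitely many executions of each length.

Fix any set of executions of a common length, and call them \emph{admissible}. For an admissible $E$, let
\[
[E]_t=\bigl(F(E),\ \text{the views of $S(F(E))$ at time $t$}\bigr).
\]
These pairs are the vertices of an undirected graph $X_t$. Join $[E]_t$ and $[E']_t$ whenever $F(E)\ne F(E')$ and some agent that is non-faulty in both executions has the same view in them at time $t$. Views contain earlier views. So for $s\le t$ the \emph{projection} $[E]_t\mapsto[E]_s$ is well defined and preserves edges. We denote all projections by $\pi$.

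Algorithm~\ref{alg:main} has a parameter $T$, chosen in Section~\ref{sec:analysis}. Every agent can compute $X_T$ in advance.

\begin{algorithm}
\caption{Finding a common component: for agent $v$}
\label{alg:main}
Exchange views for $T+n$ rounds\;
Find an admissible execution $E$ in which $v$ is non-faulty and has its actual final view; if there is none, return a default value\;
Return the connected component of $[E]_T$ in $X_T$\;
\end{algorithm}

Agreement on the component will be easy to check. The difficulty is to show that the component carries information about the inputs. Assumption~\ref{as:net} is in force in the next two subsections.

\subsection{Properties of patterns}
\label{sec:patterns}

A \emph{pattern} is a finite simple undirected graph in which each vertex $x$ has a color $F_x\in\FF$, and adjacent vertices satisfy $F_x\ne F_y$ and $F_x\cup F_y\ne\calV$. Each $X_t$ is a pattern. A \emph{homomorphism} of patterns preserves colors and edges. Write $S_x=S(F_x)$ and $M_{xy}=M(F_x,F_y)$.

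For adjacent $x,y$, write $x\to y$ if $M_{xy}\subseteq S_x$. The \emph{descendants} of $x$ are the vertices reachable from $x$ along arrows, including $x$. Homomorphisms preserve arrows. A walk $x,y,z$, where $x=z$ is allowed, is \emph{tight} if
\[
M_{xy}\cap M_{yz}\cap S_y\ne\emptyset .
\]
By (F2), the walk $x,y,x$ is tight exactly when $y\to x$. A pattern is \emph{closed} if the ends of every tight walk are equal or adjacent. Let $\Lambda$ be the number of nodes of $\calC$.

\begin{lemma}
\label{lm:closed}
Let $Q$ be a closed pattern.
\begin{enumerate}
\item[(i)] A walk with no tight consecutive triple has at most $\Lambda$ edges.
\item[(ii)] Each vertex has an arrow to at most one vertex of each color.
\item[(iii)] Each descendant of a vertex is reached from it by at most $\Lambda$ arrows.
\item[(iv)] If $Q$ is connected, the set $Z(Q)$ of common descendants of all its vertices is nonempty.
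\item[(v)] If $Q$ is connected, at most one vertex has color $\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each step $xy$ of the walk gives a node $(F_x,M_{xy},F_y)$ of $\calC$. Consider consecutive steps $xy$ and $yz$. If $M_{xy}\cap M_{yz}=\emptyset$, their nodes are joined by an arc. Otherwise a common agent lies outside $S_y$, so both sets are disjoint from $S_y$ by (F2). The two nodes are then joined through $(F_y,S_y,F_y)$. We obtain a directed walk in $\calC$, which cannot repeat a node.

(ii) If $x\to y$ and $x\to y'$ with $F_y=F_{y'}$, then $y,x,y'$ is tight. Vertices of equal color are not adjacent, so $y=y'$.

(iii) Suppose that a shortest path of arrows contains a tight triple $x\to y\to z$. Then $x$ and $z$ are adjacent. Take $u\in M_{xy}\cap M_{yz}$, so that $u\in S_x$ and $u\notin F_x\cup F_z$. By (F1), all of $M_{xz}$ reaches $u$ in $G-F_x$. Hence $M_{xz}\subseteq S_x$, and $x\to z$ shortens the path. So there is no tight triple, and (i) applies.

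(iv) It suffices to find a common descendant of any two vertices. Join them by a shortest undirected path $x_0,\dots,x_k$. It has no tight triple, since $Q$ is closed. If $x_i\to x_{i+1}$ for all $i$, take $x_k$. Otherwise let $i$ be least with $x_i\not\to x_{i+1}$. Suppose that $x_{j+1}\not\to x_j$ for some $j\ge i$. Walking back and forth between $x_i$ and $x_{j+1}$ then creates no tight triple, even at the turns. This contradicts (i). Hence $x_i$ is a descendant of both $x_0$ and $x_k$.

(v) Let $F_x=\emptyset$. Every neighbor $y$ of $x$ has $M_{xy}=S_y$, so $y\to x$. If also $y\to z$, then $x,y,z$ is tight, so $z$ is $x$ or a neighbor of $x$. Thus every descendant of $x$ is $x$ or a neighbor of $x$, and has $x$ as a descendant. Applying this to a vertex of $Z(Q)$ gives $x\in Z(Q)$. A second vertex of color $\emptyset$ would also lie in $Z(Q)$. It would be a descendant of $x$, and hence a neighbor of the same color, which is impossible.
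\end{proof}

A \emph{rooted pattern} is a closed pattern with a root of which every vertex is a descendant. If $Q$ is closed, the descendants of a vertex $x$ induce a rooted pattern $Q_x$. If $Q$ is also connected, then
\begin{equation}
\label{eq:centre}
Z(Q_x)=Z(Q).
\end{equation}
Indeed, $Z(Q)\subseteq Z(Q_x)$ because arrows do not leave $Q_x$. Conversely, a vertex of $Z(Q_x)$ is a descendant of a vertex of $Z(Q)$, and so of every vertex.

By (ii) and (iii), a rooted pattern has at most $\sigma=\sum_{j=0}^{\Lambda}|\FF|^j$ vertices. By (ii), there is at most one root-preserving homomorphism from one rooted pattern to another. In particular, the only such map from a rooted pattern to itself is the identity, and two rooted patterns with such maps in both directions are isomorphic. We can therefore list the rooted patterns, up to isomorphism, as
\[
P_1,\dots,P_N,
\]
so that a root-preserving homomorphism $P_i\to P_j$ exists only if $i\le j$.

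\subsection{Properties of $X_t$}
\label{sec:X}

The view of a non-faulty agent contains the previous views of its non-faulty in-neighbors. Following the paths of (F1) backwards gives a third fact.
\begin{itemize}
\item[(F3)] If an agent that is non-faulty in $E$ and $E'$ has the same view in both at time $t\ge n$, then every agent of $M(F(E),F(E'))$ has the same view in both at time $t-n$.
\end{itemize}
The next lemma shows that any bounded part of $X_t$ can be made closed by going back a bounded number of rounds.

\begin{lemma}
\label{lm:fold}
Let $W$ be a connected pattern with at most $k$ vertices, and let $h:W\to X_t$ be a homomorphism, where $t\ge 2nk^3$. Then there are a connected closed pattern $Q$ and homomorphisms $g:W\to Q$ and $h':Q\to X_{t-2nk^3}$ with $h'g=\pi h$.
\end{lemma}

\begin{proof}
Suppose that $x,y,z$ is a tight walk whose ends are distinct and not adjacent. Take $u\in M_{xy}\cap M_{yz}\cap S_y$. If $F_x\ne F_z$, add the edge $xz$. Otherwise identify $x$ with $z$. The result is a connected pattern, since $u\notin F_x\cup F_z$. We claim that $\pi h$ induces a homomorphism from it to $X_{t-2n}$.

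Let $E_1,E_2$ witness the edge $h(x)h(y)$, and let $E_3,E_4$ witness the edge $h(y)h(z)$. Then $[E_2]_t=[E_3]_t$. At time $t-n$, agent $u$ has the same view in $E_1$ and $E_2$ by (F3), in $E_2$ and $E_3$ because $u\in S_y$, and in $E_3$ and $E_4$ by (F3). If $F_x\ne F_z$, then $[E_1]_{t-2n}$ and $[E_4]_{t-2n}$ are therefore adjacent. If $F_x=F_z$, they are equal by another use of (F3). This proves the claim.

Repeat until the pattern is closed. There are fewer than $k$ identifications, and at most $\binom k2$ edges are added in succession. So there are at most $k^3$ steps.
\end{proof}

The time lost in Lemma~\ref{lm:fold} depends on the size of $W$, so the lemma cannot be applied to a whole component of $X_t$. The following result removes this dependence.

\begin{lemma}
\label{lm:main}
There are constants $\tau$ and $\Delta$, depending only on $G$ and $f$, with the following property. For $t\ge\tau$, any two vertices in the same component of $X_t$ have projections at distance at most $\Delta$ in $X_{t-\tau}$.
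\end{lemma}

\begin{proof}
For $x\in X_t$ and $s\le t$, let $\rho_s(x)$ be the largest $i$ such that some homomorphism $P_i\to X_s$ sends the root to the projection of $x$. A single vertex is a rooted pattern, so $1\le\rho_s(x)\le N$. Since projections are homomorphisms, $\rho_{s'}(x)\ge\rho_s(x)$ for $s'\le s$.

By induction on $i$ we find constants $\tau_i,\Delta_i$ for which the following holds.
\begin{quote}
$(H_i)$ If $t\ge\tau_i$ and every vertex $x$ of a walk in $X_t$ has $\rho_{t-\tau_i}(x)\le i$, then the projections of its ends are within distance $\Delta_i$ in $X_{t-\tau_i}$.
\end{quote}
The lemma is $(H_N)$. The statement $(H_0)$ is vacuous, and we take $\tau_0=\Delta_0=0$. For $i\ge1$, put $k=2\sigma+\Delta_{i-1}+1$ and
\[
\tau_i=\tau_{i-1}+2nk^3,\qquad \Delta_i=2\Lambda+2\Delta_{i-1}+2 .
\]

Consider a walk as in $(H_i)$, and let $s=t-\tau_{i-1}$ and $s'=t-\tau_i$. Mark its vertices $x$ with $\rho_s(x)\ge i$. A marked vertex has $\rho_s(x)=\rho_{s'}(x)=i$. For each one, fix a homomorphism $\varphi_x:P_i\to X_s$ that sends the root to the projection of $x$, and put
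\[
Z_x=\pi\varphi_x\bigl(Z(P_i)\bigr)\subseteq X_{s'} .
\]
This set is nonempty. By Lemma~\ref{lm:closed}(iii), each of its vertices is within distance $\Lambda$ of the projection of $x$.

We claim that $Z_x=Z_y$ for consecutive marked vertices $x,y$. The statement $(H_{i-1})$ applies to every unmarked stretch of the walk. So the projections of $x$ and $y$ are joined in $X_s$ by a path with at most $\Delta_{i-1}+2$ edges. Form a pattern $W$ from two disjoint copies of $P_i$ by joining their roots with a new copy of this path. If the path has no edge, identify the roots. Then $W$ is connected and has at most $k$ vertices. The maps $\varphi_x,\varphi_y$ and the path define a homomorphism $h:W\to X_s$. Lemma~\ref{lm:fold} gives $g:W\to Q$ and $h':Q\to X_{s'}$.

Let $p$ be the root of the first copy, and let $Q_{g(p)}$ be isomorphic to $P_j$. The map $g$ sends the first copy into $Q_{g(p)}$ and preserves the root, so $j\ge i$. The restriction of $h'$ to $Q_{g(p)}$ shows that $j\le\rho_{s'}(x)=i$. Hence $j=i$, and $g$ maps the first copy isomorphically onto $Q_{g(p)}$. By \eqref{eq:centre} it maps $Z(P_i)$ onto $Z(Q)$, so $Z_x=h'(Z(Q))$. The same argument for the second copy gives $Z_y=h'(Z(Q))$. This proves the claim.

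All marked vertices therefore have the same set $Z_x$. So the first and last marked vertices are within distance $2\Lambda$ in $X_{s'}$. By $(H_{i-1})$, the parts of the walk before and after them add at most $\Delta_{i-1}+1$ each. If no vertex is marked, $(H_{i-1})$ applies to the whole walk. In both cases $(H_i)$ follows.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:main}}
\label{sec:analysis}

We first reduce learning to rounding. The reduction uses flooding along paths, as in \cite{Dol}, and does not need Assumption~\ref{as:net}.

\begin{lemma}
\label{lm:est}
If Assumption~\ref{as:id} holds and rounding is possible, then unanimous learning is possible. For each fixed accuracy, a deterministic algorithm that uses $t$ signals per agent fails with probability $e^{-\Omega(t)}$.
\end{lemma}

\begin{proof}
Fix $\xi>0$. By compactness and Assumption~\ref{as:id}, there is $\gamma>0$ such that, whenever $d(\theta,\theta')\ge\xi$, every source component of every $G-(F\cup F')$ contains an agent $j$ with
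\[
\|\ell_j(\cdot|\theta)-\ell_j(\cdot|\theta')\|_\infty>2\gamma .
\]
Each agent $j$ forms the empirical distribution of its first $t$ signals. This is relayed along every simple path, labeled by the path, including the path of length zero. Agent $v$ then picks a pair $(\theta_v,F)$, with $F\in\FF$ and $v\notin F$, such that every value received along a path avoiding $F$ is within $\gamma$ of $\ell_j(\cdot|\theta_v)$, where $j$ is the origin of the path. If there is no such pair, $\theta_v$ is arbitrary.

Let $F^*$ be the true fault set. By Hoeffding's inequality, except with probability $2e^{-2\gamma^2t}\sum_j|\calS_j|$, each non-faulty empirical distribution is within $\gamma$ of $\ell_j(\cdot|\theta^*)$. Suppose this happens, and let $v$ be non-faulty. The pair $(\theta^*,F^*)$ qualifies, so $v$ picks some pair $(\theta_v,F)$. Some source component of $G-(F\cup F^*)$ reaches $v$ in that graph. Its values arrive unaltered along paths avoiding $F$. Hence $d(\theta_v,\theta^*)<\xi$.

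Each agent replaces $\theta_v$ by a nearest point of a fixed finite $\xi$-net of $\Theta$. The non-faulty points are within $2\xi$ of $\theta^*$, and pairwise within $4\xi$. Rounding gives a common output within $(4\kappa+2)\xi$ of $\theta^*$. Since $\xi$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:suff}
Under Assumption~\ref{as:net}, rounding and weak agreement are possible in a number of rounds that depends only on $G$ and $f$. If Assumption~\ref{as:id} also holds, then unanimous learning is possible, with the failure probability of Lemma~\ref{lm:est}.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $T=\tau+2n(\Delta+1)^3$. Suppose that the true execution $E^*$ is admissible, and that a non-faulty agent finds $E$. If $F(E)\ne F(E^*)$, then $[E]_T$ and $[E^*]_T$ are adjacent. Otherwise they are equal by (F3). So all non-faulty agents return the component of $[E^*]_T$.

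For a vertex $x$ of any $X_t$, let $a(x)$ be the input of the lowest-numbered agent of $S_x$. It is unchanged by projection.

\emph{Rounding.} Call an execution admissible if its non-faulty inputs are pairwise within $\epsilon$. Fix a vertex $x$ in each component of $X_T$, and output $a(x)$ when that component is returned. If two vertices of $X_0$ are adjacent, their values of $a$ are both within $\epsilon$ of the input of a shared agent, and so are within $2\epsilon$ of each other. By Lemma~\ref{lm:main}, the output is within $2\Delta\epsilon$ of $a([E^*]_T)$. Thus $\kappa=2\Delta+1$ works.

\emph{Weak agreement.} Call every execution admissible. Suppose that two vertices $x,x'$ of color $\emptyset$ lie in one component of $X_T$. By Lemma~\ref{lm:main}, their projections are joined in $X_{T-\tau}$ by a path with at most $\Delta+1$ vertices. Apply Lemma~\ref{lm:fold} to this path. By Lemma~\ref{lm:closed}(v), its ends have the same image in $Q$. So $x$ and $x'$ have the same projection in $X_0$, and $a(x)=a(x')$. Output this common value if the returned component has a vertex of color $\emptyset$, and output $0$ otherwise. If no agent is faulty and all inputs equal $b$, the output is $a([E^*]_T)=b$.

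The last statement follows from Lemma~\ref{lm:est}.
\end{proof}

\section{Necessity of the network condition}
\label{sec:nec}

Going repeatedly around a cycle of $\calC$ gives nodes
\begin{equation}
\label{eq:chain}
(F_{k-1},M_k,F_k),\qquad M_k\cap M_{k+1}=\emptyset,\qquad k\in\mathbb Z .
\end{equation}
We will move the state slowly along this chain while the adversary holds the decision fixed. Small probabilities of disagreement must not accumulate on the way. To prevent this, the adversary conditions its simulation at each step on the decision it wants. The next lemma shows that this can be done interactively.

A \emph{box} is a randomized process that, in each round $t=1,\dots,T$, emits a symbol $y_t$ and then receives a symbol $u_t$, both from countable sets. At the end it produces a bit $b$. Write $B(y,b\,|\,u)$ for the probability that box $B$ emits the sequence $y$ and produces $b$ when fed the sequence $u$. A \emph{controller} chooses each $u_t$ as a function of $y_1,\dots,y_t$. Let $\val(B)$ be the supremum of $\Pr(b=1)$ over controllers. Randomized controllers are mixtures of these, and do no better.

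\begin{lemma}
\label{lm:cond}
If $\val(B)<1$, there is a box $\widehat B$, with no final bit, that has the following property. For every environment that interacts with a box only through $y$ and $u$, and every event $A$ determined by that environment,
\begin{equation}
\label{eq:cond}
\Pr\nolimits_{\widehat B}(A)\le\frac{\Pr_B(A,\ b=0)}{1-\val(B)} .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

\begin{theorem}
\label{thm:nec}
Suppose that $\calC$ has a cycle. Let $\theta,\theta'\in\Theta$ and $\alpha<1/2$. Consider a possibly randomized algorithm with binary outputs. Suppose that, for every fault set and adversary, each non-faulty agent outputs $1$ with probability at most $\alpha$ in state $\theta$, and outputs $0$ with probability at most $\alpha$ in state $\theta'$. Then the supremum, over states, fault sets, adversaries and pairs of non-faulty agents, of the probability that the pair disagrees is at least $1/4$.
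\end{theorem}

\begin{proof}
Let the algorithm have $T$ rounds, and suppose that the supremum is $\delta<1/4$. Choose $\eta>0$ with $\alpha+\eta\le1/2$ and $2\delta+\eta\le1/2$. Since $\Theta$ is connected and the likelihoods are uniformly continuous, there are states $\theta=\theta_0,\theta_1,\dots,\theta_L=\theta'$, with $L\ge1$, such that the joint laws of all $nT$ signals under consecutive states are within $\eta$ in total variation. Take the chain \eqref{eq:chain}, and fix agents $v_k\in M_k$.

\emph{The boxes.} We build boxes $B_1,\dots,B_L$, and show inductively that $x_k:=\val(B_k)\le1/2$. Box $B_k$ emits all messages that leave $M_k$. It receives the messages sent from $F_{k-1}$ to $M_k$. Its final bit is the output of $v_k$.

Box $B_1$ simulates the agents of $\calV\setminus F_0$. Messages from $F_0$ to $M_1$ are its inputs, and all other messages from $F_0$ are blank. Signals follow $\theta_1$ in $M_1$ and $\theta_0$ elsewhere.

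For $k\ge1$, box $B_{k+1}$ simulates the agents of $\calV\setminus F_k$, except that the set $M_k$ is replaced by $\widehat B_k$. Messages from $F_k$ to $M_{k+1}$ are its inputs, and all other messages from $F_k$ are blank. Thus $\widehat B_k$ receives simulated messages from $F_{k-1}\setminus F_k$ and blanks from $F_{k-1}\cap F_k$. Signals follow $\theta_{k+1}$ in $M_{k+1}$ and $\theta_k$ at the other simulated agents. Since $M_k\cap M_{k+1}=\emptyset$, no agent of $M_{k+1}$ has been replaced.

\emph{Planting a box.} Inside $B_k$, the agents of $M_k$ run the algorithm with signals from $\theta_k$. Since $M_k$ is a source component of $G-(F_{k-1}\cup F_k)$, their in-neighbors outside $M_k\cup F_{k-1}$ all lie in $F_k\setminus F_{k-1}$. The remainder of $B_k$ reads only the messages that leave $M_k$, and affects $M_k$ only through these in-neighbors. An adversary that controls $F_k$ can therefore run this remainder against the real agents of $M_k$. In state $\theta_k$, the two together behave exactly as $B_k$. We say that the adversary \emph{plants} $B_k$.

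\emph{The induction.} Attach any controller to $B_1$, and change the signals in $M_1$ to follow $\theta_0$. Probabilities change by at most $\eta$. The result is a real execution with state $\theta_0$ and fault set $F_0$. Hence $x_1\le\alpha+\eta\le1/2$.

Now attach any controller to $B_{k+1}$. Change the signals in $M_{k+1}$ to follow $\theta_k$, again at a cost of at most $\eta$. Then replace $\widehat B_k$ by $B_k$. The result is a real execution with state $\theta_k$ and fault set $F_k$. In it the adversary plants $B_k$, runs the controller against $M_{k+1}$, and otherwise sends blanks. Both $v_k$ and $v_{k+1}$ are non-faulty, so they output $0$ and $1$, respectively, with probability at most $\delta$. Apply \eqref{eq:cond} to the event that $v_{k+1}$ outputs $1$. This gives
\begin{equation}
\label{eq:rec}
x_{k+1}\le\frac{\delta}{1-x_k}+\eta\le2\delta+\eta\le\frac12 .
\end{equation}

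Finally, take state $\theta_L=\theta'$ and fault set $F_L$. The adversary plants $B_L$ and otherwise sends blanks. The non-faulty agents outside $M_L$, together with these blanks, form a randomized controller for $B_L$. So $v_L$ outputs $1$ with probability at most $x_L$. Hence $1-\alpha\le x_L\le1/2$, a contradiction.
\end{proof}

The map $x\mapsto\delta/(1-x)$ in \eqref{eq:rec} also gives the threshold $1/4$ for the Lov\'asz Local Lemma on a path~\cite{She}. We can now prove the main result.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:formulation}, the following hold for every directed network $G$ and every $f<n$.
\begin{enumerate}
\item[(a)] Unanimous learning is possible if and only if Assumption~\ref{as:id} holds and $\calC$ has no cycle.
\item[(b)] Rounding is possible if and only if $\calC$ has no cycle.
\item[(c)] Weak agreement is possible if and only if $\calC$ has no cycle.
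\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives sufficiency in all three parts. We prove necessity.

(a) Suppose that unanimous learning is possible, and let $\theta\ne\theta'$. Let each agent output $0$ if its estimate is closer to $\theta$ than to $\theta'$, and $1$ otherwise. The error $\alpha$ and the disagreement probability of this test can be made arbitrarily small. By Theorem~\ref{thm:nec}, $\calC$ has no cycle.

Suppose that Assumption~\ref{as:id} fails for $F,M,F',\theta,\theta'$. Build the single box $B_1$ of the preceding proof, with $(F_0,M_1,F_1)=(F,M,F')$ and $(\theta_0,\theta_1)=(\theta,\theta')$. The signals in $M$ have the same law in both states, so $x_1\le\alpha$. Planting $B_1$ gives $1-\alpha\le x_1$. This is impossible for $\alpha<1/2$.

(b) Give every agent Bernoulli signals with mean $\theta\in[1/3,2/3]$. Assumption~\ref{as:id} then holds. If rounding is possible, so is unanimous learning by Lemma~\ref{lm:est}, and (a) applies.

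(c) Suppose that $\calC$ has a cycle and that a $T$-round algorithm solves weak agreement. Let $E^b$ be its fault-free execution with all inputs equal to $b$. We use \eqref{eq:chain} to build a covering system. For each $k\in\mathbb Z$ and $v\notin F_k$, create a copy $(k,v)$ of $v$ at \emph{level} $k$. Identify $(k-1,v)$ with $(k,v)$ when $v\in M_k$. Consecutive sets $M_k$ are disjoint, so each copy has one level or two consecutive levels. Call its smallest level its \emph{index}. Give it input $0$ if its index is at most $0$, and input $1$ otherwise.

Consider a copy of $v$ with input $b$, and an in-neighbor $u$ of $v$. If the copy has a level $k$ with $u\notin F_k$, it receives the messages of $u$ from $(k,u)$. This is unambiguous: if both $k-1$ and $k$ qualify, then $v\in M_k$ and $u\notin F_{k-1}\cup F_k$, so $u\in M_k$. If no level qualifies, the copy receives the messages that $u$ sends to $v$ in $E^b$.

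Run the algorithm at every copy. The copies at level $k$ form an execution with fault set $F_k$, so they output the same bit. Consecutive levels share a copy, so all copies output the same bit. On the other hand, linked copies have indices that differ by at most one. By induction on $t$, a copy of index at most $-t$ has the same view after $t$ rounds as in $E^0$. Likewise, a copy of index greater than $t$ has the same view as in $E^1$. For $t=T$, such copies output $0$ and $1$, respectively. This is a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This work determines how far observations can replace consensus in a known synchronous network whose adversary sees all messages. Under Assumption~\ref{as:id}, each agent can estimate the state on any network, as the proof of Lemma~\ref{lm:est} shows. On a connected state space, the agents can produce a common estimate exactly when the confusion graph has no cycle. They can reach consensus on arbitrary inputs exactly when it has no arc.

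The proof of Theorem~\ref{thm:main} uses only that $\FF$ is a family of proper subsets of $\calV$ containing the empty set. The theorem therefore holds for every such family of possible fault sets.

Algorithm~\ref{alg:main} establishes solvability but is not practical. It exchanges full views, and our bounds on $\tau$ and $\Delta$ are very large. We do not know whether a polynomial number of rounds always suffices under Assumption~\ref{as:net}. The attack in Theorem~\ref{thm:nec} reads messages between non-faulty agents and has unlimited computing power. Our results do not determine the condition for unanimous learning with private links, with a computationally bounded adversary, or in asynchronous networks.

\appendices

\section{Proof of Lemma~\ref{lm:cond}}
\label{app:cond}

Put $w_T(y,u)=B(y,0\,|\,u)$. For $t=T,\dots,1$, define
\begin{align*}
w'_t(y_{\le t},u_{<t})&=\inf_{u_t}\,w_t(y_{\le t},u_{\le t}),\\
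w_{t-1}(y_{<t},u_{<t})&=\sum_{y_t}w'_t(y_{\le t},u_{<t}).
\end{align*}
Under a controller $u=u(y)$, the probability of $b=0$ is $\sum_y w_T(y,u(y))$. The recursion minimizes this sum one decision at a time. An infimum that is not attained can be approached with errors that are summable over the countably many histories. Hence $w_0=1-\val(B)>0$.

Given the history $(y_{<t},u_{<t})$, let $\widehat B$ emit $y_t$ with probability $w'_t/w_{t-1}$. If $w_{t-1}=0$, let it emit a fixed symbol. That case is never reached, since $w_0>0$ and $w_t\ge w'_t>0$ after any emission of positive probability. So whenever $\widehat B(y\,|\,u)>0$,
\[
\widehat B(y\,|\,u)=\prod_{t=1}^T\frac{w'_t}{w_{t-1}}
\le\prod_{t=1}^T\frac{w_t}{w_{t-1}}
=\frac{B(y,0\,|\,u)}{1-\val(B)} .
\]

Let $e(u,A\,|\,y)$ be the probability that the environment, when fed $y$, sends $u$ and $A$ occurs. The box and the environment use independent randomness, so
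\begin{align*}
\Pr\nolimits_{\widehat B}(A)&=\sum_{y,u}\widehat B(y\,|\,u)\,e(u,A\,|\,y),\\
\Pr\nolimits_B(A,\ b=0)&=\sum_{y,u}B(y,0\,|\,u)\,e(u,A\,|\,y).
\end{align*}
Comparing the two sums term by term gives \eqref{eq:cond}. \qed

\end{document}
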